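\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Time Sharing in Symbol-Unaware Sensing: An Exact All-Power Criterion for Fading BPSK}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In symbol-unaware integrated sensing and communications (ISAC), the sensing receiver does not know the transmitted symbols and is scored by the per-symbol information $I(S;V)$. Geng and Zhang showed that time sharing between two input laws attains the capacity--sensing region. For fading BPSK, they decided whether time sharing helps when the two SNRs are ordered in likelihood ratio. We strengthen both results. For finite input alphabets, we find the region at every error probability below one. For BPSK with a circularly symmetric target and arbitrary fading gains $G_c,G_s$ of finite positive mean, we prove that time sharing is unnecessary at every transmit power if and only if $\E\min(G_c,t)/\E\min(G_s,t)$ is nondecreasing in $t$. In this model time sharing gains at most a fraction $0.109\ldots$ of the capacity, and the constant is sharp. For i.i.d.\ Rayleigh SIMO-BPSK we determine the frontier shape at each fixed power, including the mixed case that was left open. Under scalar Rayleigh fading, the rule that time sharing helps only when the sensing link is stronger extends to QPSK but fails for 3-PSK.
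\end{abstract}

\section{Introduction}
When the sensing receiver of an ISAC system knows the transmitted word, sensing acts as a linear cost on the input, and one input law suffices \cite{ZVM,Ahm}. A passive or bistatic receiver lacks this knowledge, so the data interfere with its observation. For receivers that process a whole block, exact tradeoffs are known for degraded, parallel degraded, and vector Gaussian models \cite{Jiao,Chen,Peng}. Geng and Zhang \cite{GZ} studied a receiver that works symbol by symbol. For finite alphabets and vanishing error, they proved that the optimal boundary is the upper concave envelope of the frontier traced by single input laws.

The value of time sharing therefore depends on the curvature of that frontier. For binary symmetric channels, such questions go back to Mrs.\ Gerber's lemma \cite{WZ}, and a concave/convex dichotomy for sensing appears in \cite{Chen}. For fading BPSK, \cite{GZ} shows that the frontier is concave if the ratio of the communication and sensing SNR densities increases, and convex if it decreases. This condition is only sufficient. It gives no answer when one receiver has more antennas and the other has a higher SNR per antenna. The size of the gain is explored there numerically, and other constellations are not treated.

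We first extend the region theorem of \cite{GZ} to general output alphabets and to every error probability below one (Theorem~\ref{thm:region}). Our main result replaces the likelihood-ratio condition by one that is necessary and sufficient for the BPSK frontier to be concave, or convex, at all transmit powers (Theorem~\ref{thm:main}). Its proof combines the I--MMSE identity \cite{GSV} with classical variation-diminishing transforms \cite{Karlin}. We then complete the i.i.d.\ SIMO classification at fixed power (Theorem~\ref{thm:simo}) and find the largest possible relative gain for BPSK (Theorem~\ref{thm:gain}). Theorem~\ref{thm:psk} gives partial results for other phase constellations. Logarithms are natural.

\section{System Model}
We use the model of \cite{GZ}. The state sequence $S^n$ is i.i.d.\ and independent of the message. A memoryless channel maps $(X_i,S_i)$ to a communication output $Y_i$ and a sensing output $V_i$. The input alphabet $\mathcal X$ is finite, and the other alphabets are standard Borel spaces. We write $W_x$ for the law of $Y$ given $X=x$.

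For an input law $\nu$, put $R(\nu)=I(X;Y)$ and $D(\nu)=I(S;V)$. We assume $D(\delta_x)<\infty$ for every point mass $\delta_x$. The function $D$ is convex because $P_{V|S}$ is affine in $\nu$. It is continuous because
\begin{equation}\label{eq:chain}
D(\nu)=\sum_x\nu(x)D(\delta_x)+I(X;V)-I(X;S,V).
\end{equation}

\begin{definition}
A code of length $n$ has a uniform message on a set $\mathcal M_n$, an encoder $\mathcal M_n\to\mathcal X^n$, and a decoder. Its sensing value is $D_n=\frac1n\sum_{i=1}^nD(P_{X_i})$.
\end{definition}

\begin{definition}
A pair $(R,D)$ of nonnegative numbers is $\epsilon$-achievable if some sequence of codes satisfies $\liminf\frac1n\ln|\mathcal M_n|\ge R$, $\liminf D_n\ge D$, and $\limsup P_e^{(n)}\le\epsilon$. Here $P_e^{(n)}$ is either the average or the maximal error probability.
\end{definition}

\section{Single-Letter Communication--Sensing Region at Nonvanishing Error}
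Define $D_\epsilon(\nu)=\max_xD\bigl((1-\epsilon)\nu+\epsilon\delta_x\bigr)$, so that $D_0=D$.

\begin{theorem}\label{thm:region}
Let $0\le\epsilon<1$. Under average error, the set of $\epsilon$-achievable pairs is
\[
\mathcal C_\epsilon=\bigcup_{\substack{P_QP_{X|Q}:\\|\mathcal Q|\le2}}
\left\{(R,D):
\begin{aligned}
&0\le R\le I(X;Y|Q),\\
&0\le D\le\E D_\epsilon(P_{X|Q})
\end{aligned}\right\}.
\]
Under maximal error, it is $\mathcal C_0$ for every such $\epsilon$.
\end{theorem}

\begin{remark}[Relation to earlier work]
The case $\epsilon=0$ with finite alphabets is \cite[Thm.~1]{GZ}. The converse below adapts Augustin's strong converse \cite{Aug}. Giving up a fraction of the messages is a known device for codebook-averaged power constraints \cite{Pol}. In the BPSK model of Section~IV, the uniform input uniquely maximizes $R$ and uniquely minimizes $D$. Hence $\mathcal C_\epsilon\ne\mathcal C_0$ there for all $\epsilon>0$, and the strong converse fails under average error.
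\end{remark}

\begin{proof}
\emph{Achievability.}
Split the block in the proportions $P_Q$. On part $q$, use a constant-composition code whose type tends to $P_{X|Q=q}$, whose rate tends to $R(P_{X|Q=q})$, and whose maximal error vanishes. General outputs are handled by fine quantization. The input marginals on part $q$ average to its type. Jensen's inequality then gives $\mathcal C_0$, as in \cite{GZ}.

Under average error, add new messages that make up a fraction $\epsilon+o(1)$ of the total. Map them all to the word that equals $x_q$ on part $q$, where $x_q$ attains $D_\epsilon(P_{X|Q=q})$. The error is at most $\epsilon+o(1)$. The marginals on part $q$ now average to $(1-\epsilon)P_{X|Q=q}+\epsilon\delta_{x_q}+o(1)$, and Jensen's inequality gives $\mathcal C_\epsilon$.

\emph{Converse.}
Let $\mathcal G$ be the set of messages that are decoded correctly with probability at least $n^{-1/2}$. Under average error, $|\mathcal G|\ge(1-\epsilon-o(1))|\mathcal M_n|$. Let $\nu_i$ be the law of $X_i$ for a uniform message in $\mathcal G$. Uniformly in $i$, the law $P_{X_i}$ is within $o(1)$ of $(1-\epsilon)\nu_i+\epsilon\nu_i'$ for some law $\nu_i'$. Convexity and continuity give
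\begin{equation}\label{eq:convD}
D_n\le\frac1n\sum_iD_\epsilon(\nu_i)+o(1).
\end{equation}
Under maximal error, $\mathcal G=\mathcal M_n$ for large $n$, so \eqref{eq:convD} holds with $D_0$.

Fix $\delta\in(0,1)$. Let $O_i$ be the output law induced by the mixture of $\nu_i$ and the uniform law with weights $1-\delta$ and $\delta$. Averaged over $\mathcal G$, the sum $\sum_i\KL(W_{x_i}\|O_i)$ is at most
\[
b=\sum_iR(\nu_i)-n\ln(1-\delta).
\]
By Markov's inequality, it is at most $(1+\delta)b$ for at least a fraction $\delta/(1+\delta)$ of $\mathcal G$.

Under $W_x$, the variable $\ln(dW_x/dO_i)$ is at most $\ln(|\mathcal X|/\delta)$, and it is below $-u$ with probability at most $e^{-u}$. Its variance is therefore bounded uniformly in $i$ and $x$. By Chebyshev's inequality, for large $n$ the decoding set of each of these messages has $\prod_iO_i$-measure at least $\frac12n^{-1/2}e^{-(1+\delta)b-n\delta}$. The decoding sets are disjoint, so
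\[
\ln|\mathcal M_n|\le(1+\delta)b+n\delta+O(\ln n).
\]
Let $n\to\infty$ and then $\delta\to0$. With \eqref{eq:convD}, this shows that $(R,D)$ is dominated by a point in the convex hull of the compact connected set $\{(R(\nu),D_\epsilon(\nu))\}$. By the Fenchel--Eggleston theorem, two values of $Q$ suffice.
\end{proof}

From now on we study $\mathcal C_0$. Time sharing is \emph{unnecessary} if constant $Q$ gives all of $\mathcal C_0$. Otherwise it gives a \emph{strict gain}.

\section{Geometry of the Single-Mode Boundary under General Fading}
Let $|X|=\sqrt P$ and
\[
\bm Y=\bm HX+\bm N_1,\qquad\bm V=\bm SX+\bm N_2.
\]
The noises are white complex Gaussian with variances $\sigma_1^2$ and $\sigma_2^2$. The vector $\bm H$ is i.i.d.\ in time and known to the communication receiver. Define the gains and effective SNRs
\[
G_c=\frac{2\|\bm H\|^2}{\sigma_1^2},\quad G_s=\frac{2\|\bm S\|^2}{\sigma_2^2},\quad\Gamma_a=PG_a,
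\]
where $a\in\{c,s\}$. Throughout this section we assume that $0<\E G_a<\infty$ and that $e^{\mathrm i\varphi}\bm S$ has the law of $\bm S$ for every $\varphi$. The fading laws are otherwise arbitrary and need not have densities.

By this symmetry, $I(X;\bm V)=0$, and $C_s=D(\delta_x)$ does not depend on $x$. Thus \eqref{eq:chain} reads
\begin{equation}\label{eq:loss}
D(\nu)=C_s-I(X;\bm V|\bm S).
\end{equation}

\subsection{BPSK Frontier and Sign Patterns}
Let $X=\sqrt PB$ with $B=\pm1$ and $\Pr(B=1)=p=(1+\tanh h)/2$. The value $h=0$ is the data mode, and $h=\infty$ is the pilot mode. Put $J(h,\gamma)=I(B;\sqrt\gamma B+Z)$ with $Z\sim\mathcal N(0,1)$, and put $A_a(h)=\E J(h,\Gamma_a)$. After maximal-ratio combining, the single-mode frontier is the curve
\[
R=A_c(h),\qquad D=C_s-A_s(h).
\]
Both $A_c$ and $A_s$ decrease strictly, by Lemma~\ref{lem:vd} below. The slope $dR/dD$ equals $-\eta_P(h)$, where
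\[
\eta_P(h)=A_c'(h)/A_s'(h).
\]
Hence time sharing is unnecessary exactly when $\eta_P$ is nondecreasing. We compare $\eta_P$ with the ratio of truncated mean gains,
\begin{equation}\label{eq:rho}
\varrho(t)=\frac{\E\min(G_c,t)}{\E\min(G_s,t)},\qquad t>0.
\end{equation}

Let $\phi_t$ be the $\mathcal N(0,t)$ density. At SNR $t$, the posterior mean of $B$ is $\tanh L$, where $L=h+tB+\sqrt tZ$ has density $e^{-t/2}\phi_t(l-h)\cosh l/\cosh h$. The I--MMSE identity \cite{GSV} states that $\partial_tJ$ is half the minimum mean-square error. Therefore
\[
\partial_tJ(h,t)=\tfrac12e^{-t/2}\sech h\;(\phi_t*\sech)(h).
\]
The heat equation and $\sech''=\sech-2\sech^3$ give
\begin{equation}\label{eq:K}
K(h,t)\triangleq-\partial_t^2J=\tfrac12e^{-t/2}\sech h\;(\phi_t*\sech^3)(h).
\end{equation}
Since $J(h,0)=0$ and $\partial_tJ\to0$ as $t\to\infty$, we have $J(h,\gamma)=\int_0^\infty\min(\gamma,t)K(h,t)\,dt$. With $M_a(t)=\E\min(\Gamma_a,t)$, it follows that
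\begin{equation}\label{eq:AM}
A_a(h)=\int_0^\infty M_a(t)K(h,t)\,dt.
\end{equation}

A \emph{pattern} is a finite alternating sequence of signs $(s_1,\dots,s_r)$. A function $f$ on $(0,\infty)$ \emph{shows} the pattern if $s_jf(t_j)>0$ at some points $t_1<\dots<t_r$. Integrating between consecutive points gives the following fact.
\begin{itemize}
\item[(I)] Every pattern shown by $\int_0^tf$ or by $\int_t^\infty f$ is shown by $f$.
\end{itemize}
The next two lemmas say that passing from $\varrho$ to $\eta_P$ creates no pattern, and that at high power it destroys none.

\begin{lemma}\label{lem:vd}
For bounded measurable $f$ on $(0,\infty)$, let
\[
\mathcal Kf(h)=-\frac{d}{dh}\int_0^\infty f(t)K(h,t)\,dt,\qquad h>0.
\]
Then $\mathcal Kf$ is real-analytic, and every pattern shown by $\mathcal Kf$ is shown by $f$. If $f$ is not zero almost everywhere, then $\mathcal Kf\not\equiv0$. If in addition $f\ge0$, then $\mathcal Kf>0$.
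\end{lemma}
\begin{proof}
See Appendix~\ref{app:vd}.
\end{proof}

\begin{lemma}\label{lem:high}
For every $t>0$, $\eta_P(Pt)\to\varrho(t)$ as $P\to\infty$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:high}.
\end{proof}

\subsection{BPSK Classification for General Fading}

\begin{theorem}\label{thm:main}
Consider BPSK in the model above. For each real $\lambda$ and each pattern, the following are equivalent: (i) $\varrho-\lambda$ shows the pattern; (ii) $\eta_P-\lambda$ shows it for some $P>0$; (iii) $\eta_P-\lambda$ shows it for all large $P$. In particular:
\begin{itemize}
\item Time sharing is unnecessary at every power if and only if $\varrho$ is nondecreasing. Otherwise it gives a strict gain at all large powers.
\item The frontier is convex at every power if and only if $\varrho$ is nonincreasing.
\item At any given power, the frontier is linear if and only if $\varrho$ is constant. If $\varrho$ is monotone and not constant, the concavity or convexity is strict.
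\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:AM},
\[
\eta_P-\lambda=\frac{\mathcal K(M_c-\lambda M_s)}{\mathcal KM_s}.
\]
The denominator is positive, and $M_c(t)-\lambda M_s(t)$ has the sign of $\varrho(t/P)-\lambda$. Lemma~\ref{lem:vd} thus shows that (ii) implies (i). Lemma~\ref{lem:high} shows that (i) implies (iii), which implies (ii).

A function $f$ is nondecreasing exactly when no $f-\lambda$ shows $(+,-)$. It is nonincreasing exactly when no $f-\lambda$ shows $(-,+)$. This gives the first two items. By Lemma~\ref{lem:vd}, $\eta_P\equiv\lambda$ holds exactly when $\varrho\equiv\lambda$. Finally, a nonconstant monotone analytic function is strictly monotone.
\end{proof}

By (I), a monotone ratio of densities makes the ratio of tails $\Pr(G_c>t)/\Pr(G_s>t)$ monotone in the same direction, and this in turn makes $\varrho$ monotone. Theorem~\ref{thm:main} therefore contains the curvature statements of \cite[Thms.~2 and~3]{GZ}. Ordinary stochastic dominance of $G_c$ over $G_s$ is not enough to rule out a gain. For a Rayleigh target it suffices with a margin of 3~dB, and with no smaller margin.

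\begin{corollary}
Consider BPSK with $G_s$ exponentially distributed. If $G_c$ stochastically dominates $2G_s$, then time sharing is unnecessary at every power. The factor $2$ cannot be reduced.
\end{corollary}

\begin{proof}
Scale so that $\E G_s=1$. The right derivative of $\ln\varrho$ is
\[
\frac{\Pr(G_c>t)}{\E\min(G_c,t)}-\frac1{e^t-1}\ge\frac{e^{-t/2}}t-\frac1{e^t-1}\ge0,
\]
because $2\sinh(t/2)\ge t$. For $0<\kappa<2$, let $G_c$ have the law of $\max(t_0,\kappa G_s)$. The right derivative at $t_0$ is $e^{-t_0/\kappa}/t_0-1/(e^{t_0}-1)$. It tends to $\frac12-\frac1\kappa<0$ as $t_0\to0$.
\end{proof}

\subsection{Complete Criterion for i.i.d.\ SIMO}
Now fix the power. With i.i.d.\ Rayleigh branches, $\Gamma_a\sim\mathrm{Gamma}(N_a,\theta_a)$, where $N_a$ is the number of antennas and $\theta_a$ is the effective SNR per antenna. The case $N_c=N_s$ is covered by Theorem~\ref{thm:main}. For $\Gamma\sim\mathrm{Gamma}(N,\theta)$, define
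\begin{align*}
\alpha(N,\theta)&=\frac{\E\tanh^4(\Gamma+\sqrt\Gamma Z)}{\E\tanh^2(\Gamma+\sqrt\Gamma Z)},\\
\beta(N,\theta)&=\frac{(1-4\theta)^{-N}-1}{4N\theta}\qquad(\theta<\tfrac14).
\end{align*}
The \emph{data threshold} $\theta_{\rm d}$ is the solution of $\alpha(N_c,\theta_{\rm d})=\alpha(N_s,\theta_s)$. If $\theta_s<\frac14$, the \emph{pilot threshold} $\theta_{\rm p}$ is the solution of $\beta(N_c,\theta_{\rm p})=\beta(N_s,\theta_s)$. If $\theta_s\ge\frac14$, we set $\theta_{\rm p}=\theta_s$.

\begin{theorem}\label{thm:simo}
Consider i.i.d.\ Rayleigh SIMO-BPSK with $N_c\ne N_s$. The thresholds are uniquely defined, and $\theta_{\rm p}-\theta_{\rm d}$ has the sign of $N_c-N_s$.
\begin{itemize}
\item If $\theta_c\ge\max(\theta_{\rm d},\theta_{\rm p})$, the frontier is strictly concave.
\item If $\theta_c\le\min(\theta_{\rm d},\theta_{\rm p})$, it is strictly convex.
\item If $\theta_{\rm d}<\theta_c<\theta_{\rm p}$, it is concave near the data mode and convex near the pilot mode, with one inflection point. The boundary has one time-sharing segment. It joins the pilot mode to the maximizer of $A_c(h)/A_s(h)$.
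\item If $\theta_{\rm p}<\theta_c<\theta_{\rm d}$, it is convex near the data mode and concave near the pilot mode, with one inflection point. The boundary has one time-sharing segment. It joins the data mode to the minimizer of $\frac{A_c(0)-A_c(h)}{A_s(0)-A_s(h)}$ over $h\in(0,\infty]$.
\end{itemize}
Thus time sharing is unnecessary if and only if $\theta_c\ge\max(\theta_{\rm d},\theta_{\rm p})$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:simo}.
\end{proof}

In particular, if $\theta_s\ge\frac14$ and $\theta_s>\theta_c$, then time sharing gives a strict gain however many antennas the communication receiver has.

\subsection{Size of the Gain}
The preceding results decide whether a gain exists, but that gain may be very small. We now determine how large it can be. With $H_b$ the binary entropy in bits, put
\[
\Delta=\max_{0\le p\le1}\bigl[H_b(p)-4p(1-p)\bigr]=0.109\ldots
\]

\begin{theorem}\label{thm:gain}
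Consider BPSK with any fading laws allowed in this section. At every sensing level, time sharing raises the rate by at most $\Delta$ times the BPSK capacity $A_c(0)$. The constant cannot be reduced, even for scalar Rayleigh fading.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gain}.
\end{proof}

This explains why the normalized gains computed in \cite[Table~I]{GZ} level off at $0.109$.

\subsection{Other Phase Constellations}

\begin{theorem}\label{thm:psk}
Let $\mathcal X$ be a finite set of at least two points with modulus $\sqrt P$, where $P>0$ is arbitrary.
\begin{itemize}
\item[(a)] If $\varrho$ is not constant and $\varrho(t)\ge\E G_c/\E G_s$ for all $t$, then time sharing gives a strict gain.
\item[(b)] Let $\mathcal X$ be QPSK. Suppose that $G_s$ is unbounded and that $\Pr(G_c>t)/\Pr(G_s>t)$ is nondecreasing. Then time sharing is unnecessary, and the frontier is
\[
R=2\E J(h,\tfrac{\Gamma_c}2),\qquad D=C_s-2\E J(h,\tfrac{\Gamma_s}2).
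\]
\item[(c)] Let $\mathcal X$ be 3-PSK, and let $\Gamma_a$ be exponential with mean $\bar\gamma_a$. For each $\bar\gamma_s$, time sharing gives a strict gain for all $\bar\gamma_c$ outside a discrete subset of $(0,\infty)$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:psk}.
\end{proof}

Under scalar Rayleigh fading, parts (a) and (b) show that QPSK gains from time sharing exactly when $\bar\gamma_c<\bar\gamma_s$, as BPSK does. Part (c) shows that this rule depends on the constellation.

\section{Conclusion}
For finite input alphabets, the symbol-unaware region obeys a strong converse under maximal error and has an explicit single-letter form at every average error below one. For fading BPSK with a circularly symmetric target, the ratio of truncated mean gains determines exactly which slope patterns the frontier can show as the power varies. At a fixed power our classification is complete for i.i.d.\ Rayleigh SIMO links. We have not settled $M$-PSK with $M\ge5$ when the communication link is stronger, nor found the optimal QPSK modes when the sensing link is stronger.

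\appendices

\section{Proof of Lemma~\ref{lem:vd}}\label{app:vd}
We write $\mathcal K$ as a composition of transforms that create no sign patterns.

\subsection{Factorization}
Let $E_0,E_1,\dots$ be independent standard exponential variables, and put
\[
\sigma=\sum_{j\ge1}\frac{2E_j}{(2j+1)^2},\qquad\tau=\sum_{j\ge0}\frac{8E_j}{\pi^2(2j+1)^2}.
\]
The Fourier transform of $\sech$ is $\pi\sech(\pi\omega/2)$. By the product formula for $\cosh$, that of $\sech^3=(\sech-\sech'')/2$ is
\[
\frac{\pi(1+\omega^2)}{2\cosh(\pi\omega/2)}=\frac\pi2\prod_{j\ge1}\Bigl(1+\frac{\omega^2}{(2j+1)^2}\Bigr)^{-1}.
\]
This equals $\frac\pi2\E e^{-\omega^2\sigma/2}$. Hence $\sech^3=\frac\pi2\E\phi_\sigma$, a known normal variance mixture \cite{BKS}. With $x=h^2/2$, the same product formula gives $\sech h=\E e^{-x\tau}$. So \eqref{eq:K} becomes
\[
K(h,t)=\tfrac\pi4\,e^{-t/2}\,\E[e^{-x\tau}]\,\E[\phi_{t+\sigma}(h)].
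\]

Define the following functions, all extended by zero to $(-\infty,0]$:
\begin{align*}
f_0(t)&=e^{-t/2}f(t),&f_1(t)&=\E f_0(t-\sigma),\\
f_2(y)&=y^{-3/2}f_1(1/y),&f_3(y)&=\E f_2(y-\tau).
\end{align*}
Since $\E e^{\sigma/2}<\infty$, the function $f_1$ is continuous and $O(e^{-t/2})$. Thus $f_2$ and $f_3$ are bounded, continuous, and integrable. Fubini's theorem and the substitution $y=1/t$ give
\begin{align*}
\int_0^\infty f(t)K(h,t)\,dt
&=\frac\pi4\,\E[e^{-x\tau}]\int_0^\infty f_1(t)\phi_t(h)\,dt\\
&=\sqrt{\frac\pi{32}}\int_0^\infty e^{-xy}f_3(y)\,dy.
\end{align*}
Consequently,
\begin{equation}\label{eq:lap}
\mathcal Kf(h)=h\sqrt{\frac\pi{32}}\int_0^\infty e^{-h^2y/2}\,yf_3(y)\,dy.
\end{equation}

This function is analytic for $h>0$. Suppose that it vanishes identically. Uniqueness of Laplace transforms gives $f_3=0$. The Laplace transforms of $\tau$ and $\sigma$ are positive, so $f_2=f_1=0$, and then $f=0$ almost everywhere. If $f\ge0$, then $f_3\ge0$, and the positivity claim follows.

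\subsection{Patterns}
Let $g$ be bounded and measurable, and zero on $(-\infty,0]$. Its convolution with an exponential density of rate $r$ is $re^{-rt}\int_0^te^{ru}g(u)\,du$. By (I), this shows only patterns of $g$. It is also bounded and continuous. Further convolutions with the laws of the partial sums of $\sigma$ or $\tau$ therefore converge pointwise. A pattern of a pointwise limit is shown by all late terms of the sequence. Hence $f_1$ shows only patterns of $f$, and $f_3$ shows only patterns of $f_2$. The patterns of $f_2$ are those of $f_1$ read backwards.

For the last step we use the variation-diminishing property of the Laplace transform \cite[Ch.~5, Thm.~3.1]{Karlin}. It states that an absolutely convergent transform $\int_0^\infty e^{-xy}g(y)\,dy$ has no more sign changes than $g$, and that when the two numbers are finite and equal, the signs appear in opposite orders. By \eqref{eq:lap}, every pattern of $\mathcal Kf$ is thus a pattern of $f_3$ read backwards. The two reversals cancel. \hfill$\square$

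\section{Proof of Lemma~\ref{lem:high}}\label{app:high}
Let $W_\pm=\mathcal N(\pm\sqrt\gamma,1)$ and $O=pW_++(1-p)W_-$. Then
\[
-\partial_pJ=\KL(W_-\|O)-\KL(W_+\|O).
\]
Here $0\le\KL(W_+\|O)\le-\ln p\le\ln2$, and
\[
\KL(W_-\|O)=-\ln p-\E\ln\bigl(e^{-2h}+e^{-2\gamma+2\sqrt\gamma Z}\bigr).
\]
The quantity $-\ln(e^{-u}+e^{-v})$ lies between $\min(u,v)-\ln2$ and $\min(u,v)$. Therefore
\[
\bigl|-\partial_pJ-2\min(h,\gamma)\bigr|\le\ln2+2\sqrt\gamma.
\]
This bound permits differentiation under the expectation over $\Gamma_a$. At $h=Pt$ it gives
\[
-\partial_pA_a=2P\,\E\min(G_a,t)+O(1+\sqrt P).
\]
Since $\eta_P=\partial_pA_c/\partial_pA_s$, the claim follows. \hfill$\square$

\section{Proof of Theorem~\ref{thm:simo}}\label{app:simo}
Put $m=\tanh h$ and $z=m^2$. Let $U_a=|\tanh(\Gamma_a+\sqrt{\Gamma_a}Z)|$ and $\mu_{a,k}=\E U_a^{2k}$. At SNR $\gamma$, the output density is $1+m\tanh(\sqrt\gamma y)$ times the even output density of the data mode. Expanding $(1+u)\ln(1+u)$, and using $A_a=0$ at $z=1$, gives the standard series
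\begin{equation}\label{eq:series}
A_a=\sum_{k\ge1}\frac{\mu_{a,k}}{2k(2k-1)}(1-z^k).
\end{equation}
It holds for every fading law. Equivalently, $-\partial_mA_a=\E[U_a\artanh(mU_a)]$, which is the form used in \cite{GZ}. We write $\eta$ for $\eta_P$.

\subsection{The data end}
By \eqref{eq:series}, the derivative of $\ln\eta$ in $z$ at $z=0$ is
\[
\tfrac13\bigl(\alpha(N_c,\theta_c)-\alpha(N_s,\theta_s)\bigr).
\]
For fixed $\gamma$, the density of $|\gamma+\sqrt\gamma Z|$ at $v>0$ is proportional to $e^{-v^2/(2\gamma)}\cosh v$. This family increases strictly with $\gamma$ in likelihood ratio. With $u_k(\gamma)=\E\tanh^{2k}(\gamma+\sqrt\gamma Z)$, the ratio $u_2/u_1$ is therefore strictly increasing.

Now $\alpha(N,\theta)$ is the mean of $u_2/u_1$ under the Gamma law tilted by $u_1$. These tilted laws increase strictly with $\theta$ in likelihood ratio, so $\alpha(N,\cdot)$ is strictly increasing. It is continuous and tends to $1$ as $\theta\to\infty$. It tends to $0$ as $\theta\to0$, since its numerator is $O(\theta^2)$ and its denominator is asymptotic to $N\theta$. Hence $\theta_{\rm d}$ exists and is unique. Near $h=0$, the function $\eta$ increases if $\theta_c>\theta_{\rm d}$ and decreases if $\theta_c<\theta_{\rm d}$.

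\subsection{The pilot end}
We have $\partial_m\ln\eta=b_c(m)-b_s(m)$, where
\[
b_a(m)=\frac{n_a(m)}{\E[U_a\artanh(mU_a)]},\quad n_a(m)=\E\frac{U_a^2}{1-m^2U_a^2}.
\]
For $L=\gamma+\sqrt\gamma Z$, we have $\E\sinh^2L=(e^{4\gamma}-1)/4$. Also $\E[L\tanh L]=\E L=\gamma$, because the density of $L$ at $-l$ is $e^{-2l}$ times its density at $l$. By monotone convergence,
\[
\lim_{m\to1}b_a(m)=\frac{\E e^{4\Gamma_a}-1}{4\E\Gamma_a}.
\]
This limit is $\beta(N_a,\theta_a)$ if $\theta_a<\frac14$, and it is infinite otherwise. The function $\beta(N,\cdot)$ is a power series with positive coefficients that rises from $1$ to $\infty$. So $\theta_{\rm p}$ exists and is unique.

Suppose that both limits are infinite and $\theta_c<\theta_s$. Let $f_a$ be the density of $\Gamma_a$. For every $T$,
\[
n_c(m)\le e^{4T}+n_s(m)\sup_{\gamma>T}\frac{f_c(\gamma)}{f_s(\gamma)}.
\]
The supremum tends to $0$ as $T\to\infty$, so $b_c(m)/b_s(m)\to0$ as $m\to1$. The case $\theta_c>\theta_s$ is symmetric. In all cases, $\eta$ increases near $h=\infty$ if $\theta_c>\theta_{\rm p}$ and decreases there if $\theta_c<\theta_{\rm p}$.

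\subsection{The global shape}
Let $N_c>N_s$. Then $f_c/f_s$ is log-concave, so no $f_c-\lambda f_s$ shows $(+,-,+)$. By two uses of (I), no $M_c-\lambda M_s$ shows this pattern. By Theorem~\ref{thm:main}, no $\eta-\lambda$ does. Moreover $\eta$ is analytic, and it is nonconstant because $f_c$ and $f_s$ are not proportional. It is therefore strictly monotone, or it strictly increases and then strictly decreases.

It follows that $\eta$ decreases throughout if $\theta_c<\theta_{\rm d}$ and increases throughout if $\theta_c>\theta_{\rm p}$. Continuity in $\theta_c$ extends these conclusions to $\theta_c=\theta_{\rm d}$ and $\theta_c=\theta_{\rm p}$. They cannot hold together, so $\theta_{\rm d}<\theta_{\rm p}$. Between the thresholds, $\eta$ rises and then falls. The frontier is then concave followed by convex. Its envelope consists of an initial arc, possibly a single point, and the steepest chord to the pilot mode.

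For $N_c<N_s$, the ratio $f_c/f_s$ is log-convex and $(-,+,-)$ is excluded. The same argument gives $\theta_{\rm p}<\theta_{\rm d}$, with $\eta$ decreasing for $\theta_c\le\theta_{\rm p}$ and increasing for $\theta_c\ge\theta_{\rm d}$. In between, $\eta$ falls and then rises. The envelope then starts with the least steep chord from the data mode. \hfill$\square$

\section{Proof of Theorem~\ref{thm:gain}}\label{app:gain}
Regard $A_a$ as a function of $z$, and put
\begin{align*}
w_a(z)&=-2A_a'(z)=\sum_{k\ge0}\frac{\mu_{a,k+1}z^k}{2k+1},\\
w(z)&=\sum_{k\ge0}\frac{z^k}{2k+1}=\frac{\artanh\sqrt z}{\sqrt z}.
\end{align*}
Let $\ell_a=w_a'/w_a$ and $\ell=w'/w$. The quantity $z\ell_a(z)$ is the mean of $k$ under weights proportional to the terms of $w_a$. Since $\mu_{a,k}$ decreases in $k$, we have $0\le\ell_a\le\ell$.

We need two properties of $\ell$. First, $w(z)=\int_0^1(1-zv^2)^{-1}dv$ is a mixture of log-convex functions, so $\ell$ is nondecreasing. Second, Kaluza's theorem \cite{Kal} states that if a power series has constant term $1$ and positive log-convex coefficients, then its reciprocal is $1-\sum_{k\ge1}c_kz^k$ with all $c_k\ge0$. It applies to $w$. Hence
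\[
(1-z)\ell(z)=\frac{1/w(z)-1+z}{2z}=\frac12\Bigl(1-\sum_{k\ge1}c_kz^{k-1}\Bigr)
\]
is nonincreasing.

Consider time sharing between modes $z_1<z_2$ with weight $\kappa$ on $z_1$. Write $z(u)=z_1+(z_2-z_1)u$ and $\hat z=z_1+(1-z_1)u$ for $0\le u<1$. Since $\hat z\ge\max(z(u),u)$,
\[
(z_2-z_1)\ell_s(z(u))\le(1-z_1)\ell(\hat z)=\frac{(1-\hat z)\ell(\hat z)}{1-u}\le\ell(u).
\]
Thus $w_s(z(u))/w(u)$ is nonincreasing in $u$. Choose the single mode $z=z(u)$ that has the same sensing value as the mixture. Then
\[
\kappa=\frac{A_s(z)-A_s(z_2)}{A_s(z_1)-A_s(z_2)}\le\frac{\int_u^1w}{\int_0^1w}=H_b\Bigl(\frac{1+\sqrt u}2\Bigr).
\]
Since $A_c$ is concave in $z$, we have $A_c(z)\ge(1-u)A_c(z_1)+uA_c(z_2)$. The rate gain is therefore at most
\[
\Bigl[H_b\Bigl(\frac{1+\sqrt u}2\Bigr)-(1-u)\Bigr]\bigl(A_c(z_1)-A_c(z_2)\bigr)\le\Delta A_c(0).
\]

For sharpness, take Rayleigh fading with $\E\Gamma_c\to0$ and $\E\Gamma_s\to\infty$. Then $\mu_{c,2}/\mu_{c,1}\to0$ and every $\mu_{s,k}\to1$. By \eqref{eq:series}, $A_c/A_c(0)\to4p(1-p)$ and $A_s/A_s(0)\to H_b(p)$. At the maximizing $p$, the relative gain of the chord between the data and pilot modes tends to $\Delta$. \hfill$\square$

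\section{Proof of Theorem~\ref{thm:psk}}\label{app:psk}
Let $\xi=X/\sqrt P$ have law $\nu$, and let $I_\nu(\gamma)=I(\xi;\sqrt\gamma\,\xi+\bm Z)$ with $\bm Z$ standard Gaussian in $\mathbb R^2$. With $A_a(\nu)=\E I_\nu(\Gamma_a)$, equation \eqref{eq:loss} gives $R(\nu)=A_c(\nu)$ and $D(\nu)=C_s-A_s(\nu)$. Time sharing is unnecessary exactly when
\[
F(v)=\max\{A_c(\nu):A_s(\nu)\le v\}
\]
is concave. If $\Sigma$ is the posterior covariance of the input, then \cite{GSV,PP}
\begin{equation}\label{eq:hess}
I_\nu'=\tfrac12\E\tr\Sigma,\qquad I_\nu''=-\tfrac12\E\tr\Sigma^2.
\end{equation}

\subsection{Part (a)}
Put $\lambda=\E G_c/\E G_s$. As in \eqref{eq:AM}, $A_a(\nu)=-\int_0^\infty M_aI_\nu''\,dt$. If $\nu$ is not a point mass, then $I_\nu''<0$. The hypothesis therefore gives $A_c(\nu)>\lambda A_s(\nu)$.

On the other hand, as $\nu$ tends to a point mass at $\xi_0$,
\[
A_a(\nu)=\bigl(\tfrac12+o(1)\bigr)\,\E\Gamma_a\sum_{\xi}\nu(\xi)|\xi-\xi_0|^2.
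\]
This is the usual expansion for capacity per unit cost \cite{Ver}. The upper bound follows by using the output law of $\xi_0$ as reference. The lower bound follows from lower semicontinuity of divergence, applied to each $\xi\ne\xi_0$. Since $A_s$ vanishes only at point masses, $F(0)=0$ and $F(v)/v\to\lambda$ as $v\to0$. If $F$ were concave, it would satisfy $F(v)\le\lambda v$, which is a contradiction.

\subsection{Part (b)}
We use a binary analogue of the single-crossing property of the MMSE \cite{GWSV}. A QPSK symbol consists of two bits, possibly dependent, each observed at SNR $t=\gamma/2$. Fix a law $\nu$ that is not a point mass, and let $e_\nu(t)$ be the average of the two bit MMSEs. Then
\begin{equation}\label{eq:tail}
A_a(\nu)=\int_0^\infty\Pr(\Gamma_a>2t)\,e_\nu(t)\,dt.
\end{equation}
For i.i.d.\ bits with parameter $h$, this average is $e(h,t)=2\int_t^\infty K(h,u)\,du$.

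By Lemma~\ref{lem:vd}, $\partial_he<0$ for $h>0$. For $t_1<t_2$, no function $\mathbf 1_{(t_2,\infty)}-\lambda\mathbf 1_{(t_1,\infty)}$ shows $(+,-)$. The same lemma then makes $\partial_he(h,t_2)/\partial_he(h,t_1)$ nondecreasing in $h$. Letting $t_2\downarrow t_1$ shows that $\partial_h\partial_te/\partial_he$ is nondecreasing in $h$. Hence $\partial_te(h,t)=\Psi_t(e(h,t))$ for a concave function $\Psi_t$ on $[0,e(0,t)]$.

Choose one of the two bits uniformly and condition on the output of the other. The chosen bit then has a random parameter $\tilde h\in[0,\infty]$, and $e_\nu(t)=\E e(\tilde h,t)$. Dropping the off-diagonal entries of $\Sigma$ in \eqref{eq:hess} and applying Jensen's inequality gives
\[
e_\nu'(t)\le\E\,\Psi_t(e(\tilde h,t))\le\Psi_t(e_\nu(t)).
\]
Define the continuous function $h_\nu\ge0$ by $e(h_\nu(t),t)=e_\nu(t)$. The last inequality gives $h_\nu'\ge0$ wherever $h_\nu>0$. Thus $h_\nu$ is nondecreasing.

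By \eqref{eq:tail} and continuity, some i.i.d.\ law with parameter $h$ has the same value of $A_s$ as $\nu$. The difference $g(t)=e(h,t)-e_\nu(t)$ has the sign of $h_\nu(t)-h$, and it integrates to zero against the positive weight $\Pr(\Gamma_s>2t)$. So there is a $t_0$ with $g\le0$ before $t_0$ and $g\ge0$ after it. Let $\lambda$ be the tail ratio at $t_0$. Then
\[
\int_0^\infty\bigl[\Pr(\Gamma_c>2t)-\lambda\Pr(\Gamma_s>2t)\bigr]g(t)\,dt\ge0.
\]
The i.i.d.\ law therefore has at least the rate of $\nu$. This proves the formula for the frontier. It is a scaled and shifted BPSK frontier at power $P/2$, and it is concave by Theorem~\ref{thm:main}.

\subsection{Part (c)}
Let $\xi$ range over the cube roots of unity. Every input law has the form $\nu(\xi)=\frac13(1+2\operatorname{Re}(\bar\zeta\xi))$ for a complex number $\zeta$. Let $\hat\xi_a$ be the posterior mean of $\xi$ at SNR $\Gamma_a$ under the uniform law $\nu_0$. By symmetry, the deficit $d_a(\zeta)=A_a(\nu_0)-A_a(\nu)$ is the divergence between the two output laws. Their likelihood ratio is $1+2\operatorname{Re}(\bar\zeta\hat\xi_a)$.

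The law of $\hat\xi_a$ is invariant under conjugation and under rotation by $2\pi/3$. Expanding $(1+u)\ln(1+u)$ thus gives
\[
d_a(\zeta)=q_a|\zeta|^2-\tfrac13r_a\operatorname{Re}\zeta^3+O(|\zeta|^4),
\]
where $q_a=\E|\hat\xi_a|^2>0$ and $r_a=\E\hat\xi_a^3$ is real. Both deficits vanish only at $\zeta=0$. The left slope of $F$ at $A_s(\nu_0)$ is therefore $q_c/q_s$. Concavity of $F$ would force $d_c/q_c\ge d_s/q_s$ for all $\zeta$. Taking small real $\zeta$ of both signs, this would require $r_c/q_c=r_s/q_s$.

The ratio $r_a/q_a$ is a fixed function $\psi$ evaluated at $\bar\gamma_a$. It is real-analytic, being a ratio of Laplace transforms of bounded functions. Since $|\hat\xi_a|<1$, we have $\psi<1$. As $\bar\gamma_a\to\infty$, $\hat\xi_a\to\xi$ in probability, so $\psi\to1$. Thus $\psi$ is not constant, and each of its level sets is discrete. \hfill$\square$

\end{document}
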